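# Finishing on Time under Crashes and Restarts: The Worst-Case Deterministic Speedup Threshold for $n$ Processors Is $(1+o(1))\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks of different costs are injected into a shared repository and executed by $n$ processors that crash and restart. The processors have no other means of communication, no global clock, and no memory across crashes. The known speedup thresholds for this system do not depend on $n$, but they allow an additive backlog that may never be executed. We determine the speedup that a deterministic algorithm needs in order to have no pending task whenever an offline schedule without speedup can have none. If the ratio $\rho$ between the largest and smallest cost is at least $\sqrt n$, the threshold is $(1+o(1))\sqrt n$, and this is also the threshold for a finite competitive ratio in latency. The upper bound holds for every $\rho$ and arbitrary real costs, with latency ratio 6. For speedups $s<\rho$ that exceed a polylogarithm of $n$, we show that the optimal additive term for 1-competitiveness in pending cost is $n/s$ times the largest cost, up to a factor $1+\varepsilon$. The threshold for finishing on time drops to $\Theta(\rho)$ when $\log n\log\log n\le\rho\le\sqrt n$, and to $\Theta(\log n)$ when $\rho$ is bounded. The algorithms use fixed permutations obtained by the probabilistic method.

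## 1 Introduction

**Motivation.** Fernández Anta, Georgiou, Kowalski and Zavou [5] asked how much extra speed, and hence energy, lets an online scheduler do as well as an offline one that knows all future injections and failures. For two task costs they found the exact speedup threshold for competitiveness in pending cost. It is at most 2, whatever the number $n$ of processors.

This makes parallelism look free. However, the guarantee allows an additive backlog of order $n^2$ tasks. Processors may stay down indefinitely, so these tasks may wait forever although the offline schedule has finished everything. In this paper we answer the question of [5] when no such backlog is allowed.

**Contributions.** We call an algorithm *punctual* if it has no pending task whenever some offline schedule has none. Punctuality is equivalent to pending-cost competitiveness without an additive term, and it is necessary for any finite competitive ratio in latency. Table 1 lists our results.

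*Table 1. Summary of results. Costs are arbitrary reals in $[c_{min},c_{max}]$, $\rho=c_{max}/c_{min}$, and $\Delta$ is the additive term. The constant $C$ is absolute, and $C_\varepsilon$ depends only on $\varepsilon>0$.*

| Condition | Result | Algorithm |
|---|---|---|
| $s<\min\{\rho,\sqrt n\}$ or $s\le\lfloor\log_4 n\rfloor$ | Not punctual, infinite latency ratio | Any deterministic |
| $s\ge(1+\varepsilon)\sqrt n+C_\varepsilon$ | Punctual, 6-latency competitive | Cushion |
| $s\ge C(\rho+\log(2n)\log(2\rho))$ | Punctual, 1-pending-task competitive with $\Delta=0$ | Tour |
| $s<\rho$ | 1-pending-cost competitive only if $\Delta\ge nc_{max}/s$ | Any deterministic |
| $s\ge C_\varepsilon\log^{10}(2n)$ | 1-pending-cost competitive with $\Delta=(1+\varepsilon)nc_{max}/s$ | Cushion |

*Necessary conditions:* In Section 3 we show that one long task can occupy all $n$ processors at once. Meanwhile the offline schedule gains $nc_{max}/s$ on short tasks. A single processor must then recover this amount in time $c_{max}$, which requires $s^2>n$.

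*Algorithm Tour:* Section 4 develops a redundancy-avoidance mechanism that works with few pending tasks. In Section 5 it gives a punctual algorithm for small $\rho$.

*Algorithm Cushion:* Our main result, in Section 6, is that the obstacle above is asymptotically the worst one, including the constant factor. For fixed $n$, a constant speedup therefore bounds the latency ratio for all costs. To our knowledge, a speedup independent of $\rho$ was not known to achieve this even for $n=1$.

**Related Work.** The model is from [5], which builds on [7]. Kowalski, Wong and Zavou [11] determined the latency threshold for one machine and two costs. Latency of standard policies on one machine is studied in [6]. The positive latency results that we know of need either two costs or a speedup that grows with $\rho$.

For pending cost on one machine, speedup 2 gives 1-competitiveness for divisible costs [8]. Böhm, Jeż, Sgall and Veselý [2] showed that speedup 4 does so for any finite set of costs, with an additive term that grows with their number. They also showed that the proof of the bound $7/2$ in [5] is incorrect. For several machines, Zavou and Fernández Anta [13] obtain 1-competitiveness with speedup $1+\rho$, using the quadratic redundancy avoidance of [5]. Our pending-cost bound has an optimal additive term, but needs polylogarithmic speedup. The work needed for a static set of tasks under crashes is studied in [3, 9, 10].

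We use several earlier ideas. Running short tasks before a long one appears in [4, 5, 8]. Our backward sequence of times adapts the critical times of [2]. Bounding redundancy by left-to-right maxima of permutations is due to Anderson and Woll [1]. The logarithmic lower bound uses the halving adversary of [3, 9]. Grouping tasks by arrival time is a standard device [12].

## 2 Model and Definitions

**Computing Setting.** We use the model of [5]. There are $n$ processors with ids $1,\dots,n$, and a repository of pending tasks. A processor repeatedly *gets* the set of pending tasks, executes one, and *informs* the repository. A task is *completed*, and is removed, at the first such report. A get on an empty repository blocks until an injection. Otherwise operations take no time. At any instant, informs precede injections, and injections precede gets.

A processor learns nothing while executing a task. It can measure elapsed time, but cannot read the repository's clock. An algorithm is *work conserving* if it never idles while tasks are pending and never abandons an execution. Our algorithms are work conserving. Theorem 1 does not assume this.

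**Tasks.** A task $\tau$ has a visible id, arrival time and cost $c(\tau)\in[c_{min},c_{max}]$. The two bounds are known. We scale them to $c_{min}=1$ and $c_{max}=\rho$, and write $c(S)$ for the total cost of a set $S$. With speedup $s\ge1$, executing $\tau$ takes time $c(\tau)/s$. We call $s$ times an amount of time *work*. Offline schedules have no speedup.

**Adversary.** An adversarial pattern specifies injections, crashes and restarts from time 0 on, finitely many in any bounded interval. A crash erases the processor's memory and its unfinished execution. An execution that ends at the instant of a crash counts. A *life* of a processor lasts from a restart to the next crash.

**Efficiency Measures.** Let $\mathcal C_t$ and $\mathcal T_t$ be the total cost and the number of tasks pending at time $t$. The *latency* $\mathcal L_t$ is the longest time that any task has spent pending up to $t$. An algorithm is *$x$-pending-cost competitive with additive term $\Delta$* if
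$$\mathcal C_t(\mathrm{ALG})\le x\,\mathcal C_t(\mathrm{OFF})+\Delta$$
for all patterns, times $t$ and offline schedules OFF. Pending-task and latency competitiveness are defined in the same way. The algorithm is *punctual* if $\mathcal C_t(\mathrm{OFF})=0$ always implies $\mathcal C_t(\mathrm{ALG})=0$.

**Proposition 1.** *An algorithm that is latency competitive, with any finite $x$ and $\Delta$, is punctual. An algorithm is punctual if and only if it is pending-cost competitive with $\Delta=0$ and some finite $x$.*

*Proof.* If punctuality fails at $t$, stop the injections and crash all processors forever. Then the latency of ALG grows without bound, while that of OFF stays fixed.

Competitiveness with $\Delta=0$ clearly implies punctuality. Conversely, at any time $t$ stop the injections, crash all processors, and restart one for time $\mathcal C_t(\mathrm{OFF})$. OFF can finish, so a punctual algorithm has $\mathcal C_t(\mathrm{ALG})\le s\,\mathcal C_t(\mathrm{OFF})$. ∎

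## 3 Conditions on Non-Competitiveness

**Theorem 1.** *Let ALG be a deterministic algorithm with speedup $s$.*

*(a) If $s<\rho$ and ALG is 1-pending-cost competitive with additive term $\Delta$, then $\Delta\ge nc_{max}/s$.*

*(b) If $s<\rho$ and ALG is punctual, then $s(s-1)\ge n$.*

*(c) If ALG is punctual, then $s>\lfloor\log_4n\rfloor$, even when $\rho=1$.*

*Proof.* For (a), inject more than $\Delta/\rho$ tasks of cost $\rho$ at time 0. For (b), inject one. In both cases, a processor $p$ that runs alone must eventually complete a task. Let $a_p$ be the time from its restart to the start of the first execution that it completes. This does not depend on when $p$ restarts.

Let $T=\max_pa_p$, and restart each $p$ at time $T-a_p$. Until $T$, every processor sees what it would see alone. So all of them start at $T$ an execution that lasts until $T+\rho/s$. Choose $x\in[1,\rho/s)$ and inject $n$ tasks of cost $x$ just after $T$. OFF executes them in parallel. Crash all processors when it finishes, which is before $T+\rho/s$. ALG has completed nothing, so $\Delta\ge nx$ in case (a).

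In case (b), now restart one processor for time $\rho$. OFF finishes its only remaining task, so punctuality requires $\rho+nx\le s\rho$. Letting $x\to\rho/s$ proves (a) and (b).

For (c), suppose $s\le r=\lfloor\log_4n\rfloor$. Inject $2^r$ unit tasks and start all processors at time 0. Divide $(0,1]$ into $r$ equal slots. An execution that ends in a slot is under way at the start of that slot. Initially call all tasks protected. At the start of each slot, keep protected a half of the protected tasks on which at most half of the live processors are working, and crash those processors. At time 1 a task is still pending. At least $n/2^r\ge2^r$ processors were alive throughout, so OFF can finish. ∎

*Remark.* Polynomial speedup is needed even by a central scheduler that has a clock and sees all crashes, if it never abandons an execution. Let $s<\rho/2$. Start all processors at time 0 with one task of cost $\rho$ pending, and crash each just before it would finish that task. Punctuality forces each processor to start the task by time $\rho-\rho/s$. Hence at least $n/(2s)$ start it within one window of length $\rho/(2s)$. At the end of this window crash the others, and continue as in (b) with $x\to\rho/(2s)$. This gives $4s^3\ge n$.

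## 4 Redundancy Avoidance

Fix $\delta\in(0,1]$ and let $w_j=(1+\delta)^j$. *Class* $j\ge0$ consists of the tasks with cost in $(w_{j-1},w_j]$. We often use
$$\sum_{i\le j}w_i\le 2w_j/\delta .$$
The pending tasks of each class are listed by arrival time, with ties broken by id. A *prefix* is the set of all tasks that arrive before some time $z\le\infty$. For $z=\infty$ we write *All*.

Our algorithms execute tasks only in batches. These depend on integers $\Phi\le2n$ and $\sigma$, and on a permutation $\pi_p$ of $\{1,\dots,\Phi\}$ for each processor $p$.

A *batch* of $p$ on class $j$ of a prefix $Y$ starts by taking a *snapshot*. This consists of the first $\Phi$ pending class-$j$ tasks of $Y$, or all of them if there are fewer, numbered in list order. Each *step* of the batch selects the pending task of the snapshot whose number comes first in $\pi_p$, and executes it. The batch ends after $\sigma$ steps, or when $p$ finds no task of the snapshot pending. Its *span* is the interval (start, end].

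The processor may work on other classes between two steps. It may also do so between a selection and its execution, and then it skips the execution if the task has been completed meanwhile. A processor has at most one open batch per class.

A batch that ends is *productive* if it made $\sigma$ steps or its snapshot had $\Phi$ tasks. The following is immediate.

**Property 1.** A batch on class $j$ of $Y$ that ends is productive if that class of $Y$ has at least $\Phi$ pending tasks at its start. It is also productive if that class of $Y$ has a task that is pending at both its start and its end.

The next two lemmas show that productive batches cannot be very redundant. They are proved in Appendix A.

**Lemma 1.** *Let $L\ge1$ be an integer and $\sigma=\lceil9L\log_2(2n)\rceil$. There are permutations $\pi_1,\dots,\pi_n$ such that the following holds in every execution, for every prefix $X$ and class $j$. Suppose that $(x,y]$ contains the spans of $k\ge1$ class-$j$ batches of distinct processors, each with $\sigma$ steps and with its snapshot in $X$. Then more than $Lk$ class-$j$ tasks of $X$ are completed in $(x,y]$.*

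**Lemma 2.** *Use these permutations with $L\ge2+2\ln n$. Suppose that $q$ class-$j$ tasks of $X$ are completed in $(x,y]$. Then at most $(1+n/\Phi)q$ productive class-$j$ batches have their snapshot in $X$ and their span in $(x,y]$.*

In both algorithms, all decisions between two executions use a single get. If it blocks, the processor acts as if it had returned the empty set. It then uses the eventual answer to start the next repetition of its main loop.

## 5 Algorithm Tour

Take $\delta=1$, $\Phi=2n$ and $L=2$. The algorithm serves every class often enough to finish a batch while the offline schedule executes one task of that class.

---
**Algorithm Tour** (for processor $p$)

```
Repeat                    // start here on restart; one repetition is a tour
   For j = 0, ..., ⌈log₂ ρ⌉
      make ⌈σ/2^j⌉ steps on class j of All, continuing the open batch,
      opening a new one when needed, and stopping if the class is empty
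```
---

A tour takes work at most $W=\sigma(\log_2\rho+2)+4\rho=O(\rho+\log(2n)\log(2\rho))$.

**Theorem 2.** *If $s\ge100W$, then $\mathcal T_t(\mathrm{Tour})\le\mathcal T_t(\mathrm{OFF})$ for every pattern, time $t$ and offline schedule. In particular, Tour is punctual.*

*Proof.* We prove the inequality for each class $j$. Let $\mu=2^j/50$. Call a time $u$ late if some class-$j$ task is pending for Tour at both $u$ and $u+\mu$. Let $t_*$ be the supremum of the times $u\le t-\mu$, possibly negative, that are not late. Tour completes by $t_*+\mu$ all class-$j$ tasks that arrive before $t_*$. Let $Z$ consist of the class-$j$ tasks that arrive in $[t_*,t]$. It suffices to show that by time $t$ Tour completes at least as many tasks of $Z$ as OFF.

While $p$ is alive and the class is nonempty, every interval of length $\mu$ contains $2^j$ whole tours of $p$, and hence $\sigma$ steps on the class. Suppose that OFF completes a task of $Z$ on $p$ at time $f\le t$. Then $f-25\mu\ge t_*$, and $p$ is alive during $[f-25\mu,f]$. All times in $[f-3\mu,f-2\mu]$ are late, so $p$ opens a batch in this interval. The batch ends within time $\mu$, is productive by Property 1, and has its span in $(t_*+\mu,t]$. Choose one such batch for each of these offline completions.

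Divide time into windows of length $\mu$. Chosen batches that start in the same window belong to distinct processors. If there are $k$ of them, then at least $2k$ class-$j$ tasks are completed within that window and the next, at times in $(t_*+\mu,t]$. This follows from Lemma 1, unless one of the batches exhausts a snapshot of $2n\ge2k$ tasks, in which case it is immediate. All these tasks are in $Z$, and each is counted for at most two windows. ∎

## 6 Algorithm Cushion

When $\rho$ is large, there are too many classes to serve them all regularly. By Theorem 1 we also cannot prevent all processors from being blocked by a long task. We have two aims instead. Losses from such blocking must not accumulate, and a single processor must recover them at nearly its full speed.

For the second aim, processors work on the largest pending classes first. For the first, each such task is preceded by a *cushion* of batches on much smaller classes. The cushion takes only about a $\delta$ fraction of the task's time. Because of the speedup, this still pays in advance for everything the offline processor can do during the long task.

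Fix $\delta\le10^{-3}$. Set $\Phi=\lceil\delta^9n\rceil$ and $L=\lceil2+2\ln n\rceil$, and take $\sigma$ from Lemma 1. Let $K=3\sigma/\delta^2$. Let $\lambda$ be the least integer with $\Lambda:=(1+\delta)^\lambda\ge12\sigma/\delta^3$. Put
$$s_0=16\Lambda^5/\delta^{11}=O_\delta(\log^{10}(2n)).$$

To bound latency, the algorithm also serves a prefix *Old*. Let $a^-$ be the earliest arrival time of a pending task, and $a^+$ the latest arrival time that the processor has seen since its restart. Let $z$ be the unique point of $(a^-,a^+]$ that is a multiple of $2^e$ for the largest possible integer $e$. Then Old consists of the tasks that arrive before $z$. It is empty if nothing is pending or $a^-=a^+$. Old is evaluated at the start of each call that names it, and stays fixed for that call.

---
**Algorithm Cushion** (for processor $p$)

```
Repeat                    // start here on restart; one repetition is a phase
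   h ← largest class with a pending task
   Descend(All, h, K, padded);  Descend(Old, h, 1, padded)

Descend(Y, g, k, mode)
   j ← g;  score ← 0
   floor ← max{g−λ+1, 0} if mode is padded, and 0 otherwise
   While score < k·w_g and j ≥ floor
      run a batch on class j of Y; if mode is padded,
         call Pad(j) between each selection and its execution
      If the batch was productive then score ← score + w_j
      else j ← j−1

Pad(j)
   For g = 0, ..., j−λ                                  // sweep g
      Descend(All, g, 1, plain);  Descend(Old, g, 1, plain)
```
---

A *move* is a step of a padded batch, including its call to Pad. A step or batch on class $j$ has *weight* $w_j$. A descent has at most one unproductive batch per class, so its steps have total weight at most $\sigma(k+1+2/\delta)w_g$. For $k=1$ this is at most $3\sigma w_g/\delta$. This gives the following bounds.

**Property 2.** Sweeps $0,\dots,g$ together take work at most $12\sigma w_g/\delta^2\le\delta\Lambda w_g$. A move on class $j$ takes work at most $(1+\delta)w_j$. A phase takes work at most $\Lambda^2w_h$.

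**Theorem 3.** *If $s\ge s_0$, then for every pattern, time $t$ and offline schedule,*
$$\mathcal C_t(\mathrm{Cushion})\le\mathcal C_t(\mathrm{OFF})+(1+6\delta)\,nc_{max}/s .$$

**Theorem 4.** *If $s\ge\max\{s_0,(1+8\delta)\sqrt n\}$, then Cushion is punctual, and it is 6-latency competitive with no additive term.*

From now on $s\ge s_0$, and "pending" and "completed" refer to Cushion unless OFF is named. Let $\eta=\Lambda^4/s$, so that $\Lambda\eta\le\delta^{11}/16$.

**Frames.** A *frame* consists of a prefix $X$ with cutoff $z$, a class $J$, a time $t$, and a bounded, positive, non-increasing function $M$. We require two conditions.

- **(F1)** A move that selects a task of $X$ and ends after time $u$ has weight at most $M(u)$.
- **(F2)** If $t>z$, then some class-$J$ task of $X$ is pending at $t$. Moreover, Old equals $X$ whenever it is evaluated before $t$ by a processor that has seen a task outside $X$ since its restart.

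Fix a frame. Class $i$ is *full* at $u$ if at least $\Phi$ of its tasks in $X$ are pending. It is *late* at $u$ if one of its tasks in $X$ is pending at both $u$ and $u+\eta w_i$. At negative times it is neither.

Put $t_{J-1}=t$, and define $t_J\ge t_{J+1}\ge\cdots$ as follows. Class $i$ is *heavy* if $i=J$ or $M(t_{i-1})<\delta^6s\,w_i$. Otherwise it is *light*.

- For heavy $i$, let $t_i=\sup\{u\le t_{i-1}-\eta w_i: i\text{ is not late at }u\}$ and $t_i'=t_i+\eta w_i$.
- For light $i$, let $t_i=\sup\{u\le t_{i-1}: i\text{ is not full at }u\}$ and $t_i'=t_i$.

Always $t_i'\le t_{i-1}$. Also $t_J\le z$: if $t>z$, then by (F2) class $J$ is late throughout $[z,t-\eta w_J]$.

Let $b$ be the largest $i\ge J$ with $M(t_i)\ge\delta^6s\,w_i$, and put $M^*=M(t_b)$. If there is no such $i$, put $M^*=0$. Every light class is at most $b$. Finally, with $j$ ranging over the classes $j\ge J$, define:

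- $Z$, the set of class-$j$ tasks of $X$ that arrive in $[t_j,t]$;
- $G$, the total cost of the class-$j$ tasks of $X$ completed in $(t_j',t]$;
- $P$, the total cost of the class-$j$ tasks of $X$ pending at $t$.

The following lemmas are proved in Appendix B. Lemma 4 says that the loss from blocking is incurred essentially once. Lemma 5 says that one processor works usefully at nearly full speed.

**Lemma 3.** $P+G\le c(Z)+\delta\,nM^*/s$.

**Lemma 4.** *Let $S$ be a finite set of tasks of classes at least $J$ that OFF completes. Suppose that OFF starts each class-$j$ task of $S$ at or after $t_j$, and executes at least a $\delta$ fraction of it before $t$. If one of these executions ends after $t$, suppose also that $M(u)\le2(t-u+w_J)$ for all $u\le t$. Then*
$$c(S)\le(1+3\delta)\,nM^*/s+\delta G .$$

**Lemma 5.** *Suppose that $M^*>0$ and that some processor is alive throughout $[u,v]\subseteq[t_b,t]$, where $v-u\ge(1-4\delta)M^*$. Let $N$ contain all tasks outside $X$ of classes at least $J$ that arrive before $v$. Then $G+c(N)\ge(1-9\delta)sM^*$.*

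**Proof of Theorem 3.** Use the frame with $X=\mathrm{All}$, $J=0$ and $M\equiv(1+\delta)c_{max}$. Let $S$ consist of the tasks of $Z$ that OFF completes by $t$. Then $c(Z)\le\mathcal C_t(\mathrm{OFF})+c(S)$. Lemmas 3 and 4 give
$$\mathcal C_t(\mathrm{Cushion})=P\le\mathcal C_t(\mathrm{OFF})+(1+4\delta)nM^*/s,$$
and $M^*\le(1+\delta)c_{max}$. ∎

**Proof of Theorem 4.** Let $X$ be a nonempty prefix with finite cutoff $z$, and suppose that OFF completes all of $X$. For each $j$ up to the largest class in $X$, let $f_j$ be the last time at which OFF completes a task of $X$ of class at least $j$. Define the deadline
$$d_j=f_j-(1-\delta)w_{j-1}.$$
Deadlines decrease with $j$, and some processor is alive throughout $[d_j,f_j]$. Before $d_j$, OFF executes at least a $\delta$ fraction of each task of $X$ of class at least $j$. In particular, these tasks arrive before $d_j$. For a class $J$, put
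$$M(u)=\max\big(\{w_J\}\cup\{w_j:\min(u,z)<d_j+\delta w_j\}\big).\tag{1}$$

A move on class $j$ lasts at most $2w_j/s\le\delta w_j$. So this function satisfies (F1), provided that each class $j>J$ of $X$ with $d_j\le z$ is completed by $d_j$.

*Step 1: the basic contradiction.* Consider a frame with the function (1) and $t\ge d_J$. Let $N$ consist of the tasks outside $X$ of classes at least $J$ that arrive before $\min(t,f_0)$. Suppose that Lemma 4 applies to $S=Z\cup N$. We show that $P=0$.

Lemmas 3 and 4 give
$$P+(1-\delta)G+c(N)\le(1+4\delta)\,nM^*/s.\tag{2}$$
If $P>0$, then $M^*>0$. Hence $M^*\ge\delta^6s\,w_J\ge w_J/\delta$. Since $t_b\le z$, it follows that $M^*=w_H$ for some $H>J$ with $t_b<d_H+\delta w_H$.

Some processor is alive throughout $[d_H+\delta w_H,\ f_H-w_J]$. This interval starts after $t_b$ and ends by $\min(d_J,f_0)$. Its length is at least $(1-4\delta)M^*$. By Lemma 5 and (2),
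$$(1-\delta)(1-9\delta)s\le(1+4\delta)n/s .$$
Thus $s^2\le(1+15\delta)n$, contrary to the assumption on $s$.

*Step 2: every class $j$ of $X$ with $d_j\le z$ is completed by $d_j$.* Otherwise, take the largest class $J$ that violates this, and let $t=d_J$. Condition (F1) holds by the choice of $J$, and (F2) holds because $t\le z$. Here $N=\emptyset$.

If $M(u)=w_H$ with $H>J$ and $u\le t$, then $u<d_H+\delta w_H$ and $t\ge f_H-w_J$. So $t-u+w_J\ge(1-3\delta)w_H$. Therefore $M(u)\le2(t-u+w_J)$ for all $u\le t$, and Lemma 4 applies to $Z$. Step 1 gives $P=0$, a contradiction.

Punctuality follows. If OFF has no pending task at time $T$, apply Step 2 with a cutoff $z>T$ such that nothing arrives in $(T,z)$. All deadlines are then before $T$.

*Step 3: latency.* Fix $T$ and let $F=\mathcal L_T(\mathrm{OFF})$. If $F=0$, no task arrived before $T$. Otherwise let $D$ be the power of two with $2F<D\le4F$. We prove the following by induction over the multiples $z$ of $D$ with $z+2F<T$:

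> The prefix $X$ with cutoff $z$ is completed by time $t=z+2F$.

This is trivial for $z=0$. Let $z>0$, and suppose that a class-$J$ task of $X$ is pending at $t$. OFF completes $X$ by $z+F$. By Step 2, the function (1) satisfies (F1).

By induction, all tasks that arrive before $z-D$ are completed before $z$. So a processor that evaluates Old before $t$, having seen a task outside $X$, has
$$z-D\le a^-<z\le a^+<z+D .$$
The only multiple of $D$ in $(a^-,a^+]$ is $z$. Hence Old equals $X$, and (F2) holds.

The tasks of $N$ arrive in $[z,z+F]$. OFF therefore executes them within $[z,t]\subseteq[t_J,t]$. It also completes $Z$ by $t$. So Lemma 4 applies to $Z\cup N$, and Step 1 gives a contradiction. This completes the induction.

A task that arrives in $[z-D,z)$ is thus completed by $z+2F$, unless $z+2F\ge T$. In either case it is pending for at most $D+2F\le6F$ time up to $T$. ∎

Let $s^*(n,\rho)$ be the infimum of the speedups at which a punctual deterministic algorithm exists. Theorems 1, 2 and 4, together with Proposition 1, give the thresholds.

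**Corollary 1.** *As $n\to\infty$:*

*(a) $\sqrt n\le s^*(n,\rho)\le(1+o(1))\sqrt n$, uniformly over $\rho\ge\sqrt n$. The same bounds hold for the threshold of latency competitiveness.*

*(b) $s^*(n,\rho)=\Theta(\rho)$ for $\log n\log\log n\le\rho\le\sqrt n$.*

*(c) $s^*(n,\rho)=\Theta(\log n)$ for bounded $\rho$.*

## 7 Conclusions

To finish as early as the offline optimum, a deterministic algorithm needs constant speedup for non-uniform tasks on one processor, and logarithmic speedup for uniform tasks on $n$ processors. With both parallelism and sufficiently varied costs, it needs $(1+o(1))\sqrt n$.

Several questions remain. Our constants are large, and the exact thresholds for small $n$ are open. For $\rho<\log n\log\log n$ our bounds differ by a factor $O(\log\log n)$. The permutations can be found by exhaustive search, but we have no efficient construction. It would also be interesting to know how much a randomized algorithm saves if it may fail with small probability.

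## APPENDIX

## A Omitted proofs from Section 4

In this appendix, a completion means a completion of a class-$j$ task of $X$.

**Proof of Lemma 1.** Suppose that $(x,y]$ contains at most $Lk$ completions. Order them by time, breaking ties arbitrarily. Every completed task belonged to a snapshot, and ranks in the pending list never increase. So its rank at completion is at most $\Phi$. Tasks outside $X$ and later arrivals do not affect this rank.

Form a *description* from the sequence of these ranks and three numbers for each batch: its processor, the size of its snapshot, and the number of completions in $(x,y]$ that precede the snapshot. The number of descriptions is at most
$$(\Phi+1)^{Lk}\big(n\Phi(Lk+1)\big)^k\le(2n)^{(3L+2)k}.$$

A snapshot is an initial segment of the list. Hence the description determines the order in which the numbered tasks of each snapshot are completed. Put those not completed by $y$ last, in order of number.

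A task selected by $p$ is completed after all tasks of the snapshot that precede it in $\pi_p$. It is therefore a left-to-right maximum of $\pi_p$, restricted to the snapshot, with respect to the completion order. So each of the $k$ batches gives at least $\sigma$ such maxima.

Now choose the permutations independently and uniformly. For a fixed order on $m\le\Phi$ elements, the number $R$ of left-to-right maxima satisfies
$$\mathbb E\,2^R=\prod_{i\le m}(1+1/i)=m+1\le(2n)^2 .$$
By Markov's inequality, the probability that some description with $k$ distinct processors gives $\sigma$ maxima to each batch is at most
$$\big((2n)^{3L+4}2^{-\sigma}\big)^k\le4^{-k}.$$
The sum over $k\ge1$ is less than 1. ∎

**Proof of Lemma 2.** Let $m_B\ge1$ be the number of completions in the span of a batch $B$. Charge $1/m_B$ to each of them. The batches that charge a fixed completion belong to distinct processors. Those that exhausted a snapshot of size $\Phi$ charge it at most $n/\Phi$ in total.

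The others made $\sigma$ steps. Order them so that $m_1\le m_2\le\cdots$. The first $k$ spans share a point, so two of them cover their union. By Lemma 1, $2m_k>Lk$. These batches therefore charge at most $\sum_{k\le n}2/(Lk)\le1$. ∎

## B Omitted proofs from Section 6

Fix a frame.

**Proof of Lemma 3.** Consider the class-$j$ tasks of $X$ that arrive before $t_j$. If $j$ is heavy, there is a time after their arrivals, and at most $t_j$, at which $j$ is not late. So they are completed by $t_j'$, and contribute to neither $P$ nor $G$.

If $j$ is light, the same argument shows that fewer than $\Phi$ of them are pending at $t_j$. Hence tasks outside $Z$ contribute at most
$$(\Phi-1)\cdot\frac{2w_b}{\delta}\le\delta^9n\cdot\frac{2M^*}{\delta^7s}\le\frac{\delta nM^*}{s}.\qquad∎$$

We need some definitions for the other two lemmas. All sufficiently large classes are heavy, so $t_i\to-\infty$. The *level* $\theta(u)$ of a time $u<t$ is the class $i$ with $u\in[t_i,t_{i-1})$. It does not increase with $u$.

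For heavy $i$, we call $[t_{i-1}-\eta w_i,\,t_{i-1})$ a *gap*. An interval before $t$ is *clean* if it meets no gap. At every time $u$ of a clean interval, class $\theta(u)$ is full or late. This includes $u=t_i$, because both properties are right-continuous in $u$.

Suppose that $p$ is alive throughout $I=[u,v]$, where $u<v\le t$. Give each phase of $p$ that meets $[u,v)$ the level of its first moment in $I$. A phase of level $i$ is *long* if $h\ge i+2\lambda$, and *short* otherwise. All moves of a long phase have class greater than $i+\lambda$. By Property 2, a short phase lasts at most $\Lambda^4w_i/s=\eta w_i$.

Write $[u,v)\cap[t_i,t_{i-1})=[x,y)$. A short phase of level $i$ is *regular* if it lies in $[x+\eta w_i,\,y-\eta w_i)$, and *irregular* otherwise. Within $I$, the irregular phases of level $i$ lie in
$$[x,\ x+2\eta w_i]\ \cup\ [y-2\eta w_i,\ y+\eta w_i].$$
So does any idle time at level $i$, since $p$ can be idle only in gaps. This proves:

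**Property 3.** Irregular phases and idle time of level $i$ occupy at most $5\eta w_i$ of $I$.

**Lemma 6.** *Consider either a sweep $g$ that runs within a clean interval and starts at a level at most $g$, or a regular phase of level $i>h-\lambda$. Call one of its two descents* sound *if it reaches its target score and each of its batches has class at least the level at the start of that batch. Then the descent on All is sound. Moreover, one of the two descents is sound and has all its snapshots in $X$.*

*Proof.* Consider a descent on All or on $X$. It starts at a class no smaller than the level. For a phase this holds because class $i$ is nonempty, so $h\ge i$.

A batch that starts at time $x$ on class $\theta(x)$ lasts at most $\eta w_{\theta(x)}$. Indeed, it is either plain, with work at most $\sigma w_{\theta(x)}$, or part of a short phase of that level. Its class is full or late at $x$, so it is productive by Property 1. The descent therefore never passes below the current level, which is at least its floor. So it is sound.

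If the processor has seen no task outside $X$ when it evaluates Old, then all snapshots of the descent on All were in $X$. Otherwise Old equals $X$ by (F2). ∎

A productive batch of class $j\ge J$ is *counted* if its snapshot is in $X$ and its span is in $(t_j',t]$. By Lemma 2, the total weight $V$ of all counted batches is at most $(1+\delta^{-9})(1+\delta)G$. Therefore
$$\eta V\le\delta^2G/4.\tag{3}$$

**Lemma 7.** *Let $p$ be alive throughout $I=[u,v]$, where $u<v\le t$. If $p$ restarts at $u$, put $E=0$. Otherwise assume $u\le z$ and put $E=M(u)$. Let $V_I$ be the weight of the counted batches of $p$ within $I$. Then*
$$|I|\le(1+\delta)E/s+6\delta^5w_{\theta(u)}+\eta V_I .$$

*Proof.* A regular phase of level $i$ contains counted batches of weight at least $w_i$. If $i>h-\lambda$, this follows from Lemma 6 for the phase. Otherwise apply Lemma 6 to sweep $i$ of its first move, which has class $h$. So the duration of the phase is at most $\eta$ times its counted weight.

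Property 3 covers irregular phases and idle time. It remains to treat long phases. Remove the gaps from $I$, losing at most $\eta w_i$ for each $i\le\theta(u)$. This leaves clean *pieces*, with disjoint sets of levels. Each piece starts at $u$, or at $t_{i-1}$ for a heavy class $i$ with $J<i\le\theta(u)$.

A move begun before a piece and still running at its start has selected a task of $X$, since that start is at most $z$. By (F1) and Property 2, it lasts at most $(1+\delta)E/s$ if the piece starts at $u$. In the other case it lasts at most $2M(t_{i-1})/s\le2\delta^6w_i$.

Now take a move of a long phase that starts in a piece, at level $i$. Its cushion includes sweep $i$. If that sweep does not finish before the piece ends, the move occupies at most $\Lambda w_i/s\le\eta w_i$ of the piece. This happens at most once per piece.

Otherwise let $g\ge i$ be its last sweep that finishes before the piece ends. The move occupies at most $2\Lambda w_g/s$ of the piece. This follows from the bound on a whole move if $g$ is the last sweep of the cushion, and from the bound on sweeps $0,\dots,g+1$ if it is not. By Lemma 6, sweep $g$ contains productive batches of total weight at least $w_g$. Their snapshots are in $X$, and each one of class $j$ starts at or after $t_j$.

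These batches are counted, except for those of a heavy class $j\le\theta(u)$ that start in $[t_j,t_j')$. A plain productive batch of class $j$ lasts at least $w_j/(2s)$. So $p$ has at most $2\Lambda^4+1\le3\Lambda^4$ exceptions in class $j$. They account for time at most
$$(2\Lambda/s)\cdot3\Lambda^4w_j=6\Lambda\eta w_j .$$

Since $2\Lambda/s\le\eta$, adding all the contributions gives
$$|I|\le\frac{(1+\delta)E}{s}+\eta V_I+\sum_{i\le\theta(u)}\big(7\eta+6\Lambda\eta+2\delta^6\big)w_i .$$
The coefficient in the sum is at most $3\delta^6$, so the sum is at most $6\delta^5w_{\theta(u)}$. ∎

**Proof of Lemma 4.** Let $m$ be the largest $i\ge J$ with $M(t_i)>\delta s\,w_i/8$. If it exists, then $m\le b$ and $M(t_m)\le M^*$. If it does not, put $m=J-1$; the terms involving $m$ below then do not arise.

Consider a life in which OFF executes tasks of $S$. Let $A$ be their total cost and $i$ their largest class, so that $w_i\le2A$. Let $I=[u,v]$ be the intersection of the life with $[t_{\max(i,m)},t]$. Then $|I|\ge\delta A$. If all these executions end by $t$, then $|I|\ge A$.

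Put $\gamma=6\delta^5w_{\theta(u)}$ if $\theta(u)>i$, and $\gamma=0$ otherwise. By Lemma 7,
$$|I|\le(1+\delta)E/s+12\delta^5A+\gamma+\eta V_I.\tag{4}$$

If $\gamma>0$, then $\theta(u)\le m$, and the life contains $t_{\theta(u)-1}$ in its interior. For each value of $\theta(u)$ there are at most $n$ such lives. Summing over all lives,
$$\sum\gamma\le12\delta^4nw_m\le96\delta^3nM^*/s.\tag{5}$$

Call the life *blocked* if $i\le m$, it begins before $t_m$, and all its executions of tasks of $S$ end by $t$. There are at most $n$ blocked lives, since each contains $t_m$ in its interior. For a blocked life, $E\le M^*$ and $A\le|I|$. So (4) gives
$$A\le(1+2\delta)M^*/s+(4/\delta)(\gamma+\eta V_I).$$

For every other life, $(1+\delta)E/s\le|I|/2$, because one of the following holds.

- The life begins at $u$, and $E=0$.
- We have $i>m$ and $u=t_i$. Then $E\le\delta s\,w_i/8\le s|I|/4$.
- We have $u=t_m$, and an execution ends after $t$. Then $I=[t_m,t]$, and $E\le2(|I|+w_J)\le6|I|/\delta$.

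For these lives, (4) and $|I|\ge\delta A$ give $A\le(4/\delta)(\gamma+\eta V_I)$. Summing over all lives and using (3) and (5),
$$c(S)\le(1+2\delta+384\delta^2)\,nM^*/s+\delta G\le(1+3\delta)\,nM^*/s+\delta G.\qquad∎$$

**Proof of Lemma 5.** Let $I=[u,v]$. All levels in $I$ are at most $b$. By Property 3, irregular phases and idle time occupy at most $10\eta w_b/\delta\le\delta M^*$. Discard this time. Also discard the at most two moves on tasks of $X$ that are cut by an endpoint of $I$. By (F1) they occupy at most $4M^*/s\le\delta M^*$.

Consider a regular phase of level $i>h-\lambda$. By Lemma 6, its descent on All reaches its target. Every productive batch has a move, so this descent has moves of total weight at least $Kw_h$, all of class at least $i$. The moves of the descent on Old have weight at most $3\sigma w_h/\delta=\delta Kw_h$. Set these latter moves aside.

Call the remaining moves *useful*, and let $W$ be their total weight. The moves set aside have weight at most $\delta W$. By Property 2,
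$$s(|I|-2\delta M^*)\le(1+\delta)^2W .$$

Each useful move has a class $j$ at least the level of its phase, with equality only in a regular phase. If its task is in $X$, then the move starts at or after $t_j'$, and the task is completed during the move. So the task contributes to $G$. If its task is outside $X$, then it belongs to $N$. Different moves of one processor in one life select different tasks. Hence
$$G+c(N)\ge\frac{W}{1+\delta}\ge\frac{(1-6\delta)\,sM^*}{(1+\delta)^3}\ge(1-9\delta)\,sM^*.\qquad∎$$
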